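# THE LIMIT LAW OF KERNEL-BASED ONLINE GRADIENT DESCENT AND OF ITS DISTRIBUTED AVERAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit distribution of the last iterate of unregularized online gradient descent, and of the average of $J$ independent runs, for an arbitrary Mercer kernel $K$ and an arbitrary input distribution. The loss is convex, its conditional risk is smooth and positively curved at the target, and its gradient satisfies moment conditions. The target has regularity $0<\beta\le\frac12$, and the step sizes are $\eta_t=t^{-\theta}/\mu$ with any $\mu>0$ and $0<\theta<\frac{2\beta}{2\beta+1}$. For $J$ below an explicit power of $t$, the error multiplied by $\sqrt{J/\eta_t}$ converges in law in $L^1$ to a Gaussian process, and we obtain the exact constant of the excess risk. For well-specified logistic regression the covariance of the limit is $K/2$, whatever the inputs and the target are. For targets in the reproducing kernel Hilbert space, under an interpolation inequality and in a smaller range of exponents, the convergence holds in the uniform norm and gives simultaneous confidence bands.

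*2020 Mathematics Subject Classification.* Primary: 68Q32, 62L20; Secondary: 60F17, 62G15.

*Key words and phrases.* Learning theory, online gradient descent, distributed learning, Gaussian process, confidence band.

## 1. Introduction

An online algorithm sees each example once and has to keep a usable estimate at all times. Gradient methods of this type originate in [14]. In a reproducing kernel Hilbert space (RKHS) they need no regularization term, because the step sizes take over its role. This was developed for least squares in [18, 4, 8] and for general convex losses in [19, 10, 12].

Chen [3] runs the least squares algorithm on $J$ machines and averages the outputs in order to suppress the noise; see also [11]. The analysis in [3] rests on a uniform bound for the expected RKHS norm of the iterates, for step sizes $t^{-\theta}/\mu$ with $\theta>\frac12$. One of its aims is to loosen the restriction on $\mu$.

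These works bound the size of the error. Here we determine its law. In finite dimension this is classical [7], and the weight noise of the least squares recursion is known to be asymptotically isotropic [17]. The Hilbert space theory [16] needs a Hessian whose spectrum is bounded away from zero. In an infinite dimensional RKHS the Hessian is compact, so there is no contraction to absorb the early noise or the nonlinear terms.

The closest result we know is due to Liu, Shang and Yang [13]. They obtain Gaussian approximations and bootstrap bands for the time-averaged least squares iterate under spectral conditions. A functional central limit theorem for the batch kernel gradient flow is given in [6].

We treat the last iterate for the convex losses that satisfy (A1)–(A3) below, which include nonsmooth ones. We allow every $\mu>0$, and our main theorem has no condition on eigenvalues or eigenfunctions. When the gradient variance is proportional to the curvature, the limit is a multiple of the centered Gaussian process with covariance $K$. Thus the noise that averaging removes is asymptotically a draw from the Gaussian process prior of the kernel. We work with $\theta<\frac12$, where $\sum\eta_t^2$ diverges and the norm bound of [3] does not apply.

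Three known ideas enter the proof. The first is the pathwise energy inequality of least mean squares [9], which we apply backwards in time. The second is the suffix averaging of Shamir and Zhang [15], in a form that tolerates multiplicative errors; compare [1]. The third is linearization around the target, as in [7].

Let $X$ be a compact metric space and $\rho$ a probability measure on $Z=X\times Y$ with marginal $\rho_X$. Replacing $X$ by the support of $\rho_X$, we assume that $\rho_X$ has full support. We write $\|\cdot\|_p$ for the norm of $L^p=L^p(\rho_X)$.

Let $K\not\equiv0$ be a Mercer kernel with RKHS $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. The integral operator $L_K$ on $L^2$ has positive eigenvalues $\sigma_i$ with orthonormal eigenfunctions $\varphi_i$, and $\{\sqrt{\sigma_i}\varphi_i\}$ is an orthonormal basis of $\mathcal H_K$.

Let $V(y,v)$ be a loss that is convex in $v$, with a measurable subgradient $V'(y,v)$. Machine $k$ receives independent examples $(x_t^k,y_t^k)$ from $\rho$, independently of the other machines, and computes

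$$
f_1^k=0,\qquad f^k_{t+1}=f^k_t-\eta_tV'\big(y_t^k,f_t^k(x_t^k)\big)K_{x_t^k},\qquad \eta_t=\frac1\mu t^{-\theta}. \tag{1}
$$

The distributed output is $\bar f_t=\frac1J\sum_{k=1}^Jf_t^k$, where $J=J_t\ge1$ may depend on $t$. We drop the index $k$ when we discuss one machine.

## 2. Main result

Let $f_*\in L^2$ be the target. Define

$$
\xi=V'(y,f_*(x)),\qquad \psi_x(v)=\mathbb E\big[V'(y,f_*(x)+v)-\xi\mid x\big],\qquad \Psi_x(v)=\int_0^v\psi_x(s)\,ds .
$$

We assume the following for some constants $a_0,M,M_p>0$ and $0<\nu\le1$, and for almost every $x$.

- **(A1)** $\mathbb E[\xi K_x]=0$ in $\mathcal H_K$, and $\mathbb E[|\xi|^p\mid x]\le M_p$ for every $p\ge 1$.
- **(A2)** $\psi_x$ is differentiable, $0\le\psi_x'\le M$, the function $\psi'_x$ is $M$-Lipschitz, and $a(x):=\psi_x'(0)\ge a_0$.
- **(A3)** $\mathbb E\big[(V'(y,f_*(x)+v)-\xi)^2\mid x\big]\le M\big(\Psi_x(v)^\nu+\Psi_x(v)\big)$ for all $v\in\mathbb R$.
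- **(A4)** $f_*\in L_K^\beta(L^2)$ with $0<\beta\le\frac12$.

The case $\beta=\frac12$ means $f_*\in\mathcal H_K$, and it contains all more regular targets. We do not require $\mathbb E[\xi\mid x]=0$, so the model may be misspecified.

By (A4), $f_*$ lies in the $L^2$ closure of $\mathcal H_K$. Hence (A1) shows that the excess risk of $f\in\mathcal H_K$ is

$$
\mathcal E(f)-\mathcal E(f_*):=\mathbb E\big[V(y,f(x))-V(y,f_*(x))\big]=\mathcal D(f-f_*),\qquad \mathcal D(g):=\int_X\Psi_x(g(x))\,d\rho_X .
$$

Condition (A3) holds with $\nu=1$ whenever $V'$ is uniformly Lipschitz in $v$. Condition (A2) holds for least squares, $V=\frac12(v-y)^2$, and for the logistic loss with bounded $f_*$. The quantile loss satisfies both, with $\nu=\frac12$, if the conditional densities of $y$ are uniformly bounded, uniformly Lipschitz, and bounded below at $f_*(x)$.

On $\mathcal H_K$ define $H=\mathbb E[a(x)K_x\otimes K_x]$ and $\Gamma=\mathbb E[\xi^2K_x\otimes K_x]$, and define $\Sigma$ by

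$$
\langle\Sigma g,g'\rangle_K=\int_0^\infty\langle\Gamma e^{-sH}g,e^{-sH}g'\rangle_K\,ds . \tag{2}
$$

The operator $H$ is compact and injective, and $\Gamma\preceq(M_2/a_0)H$. Therefore $\Sigma$ is bounded. Let $G$ be the centered Gaussian element of $L^2$ with covariance function $\langle\Sigma K_x,K_{x'}\rangle_K$. Let $G_K$ be the one with covariance function $K$.

**Theorem 2.1.** *Assume (A1)–(A4). Let $\mu>0$, $\theta>0$ and $J=O(t^b)$, where*

$$
0\le b<\min\{2\beta(1-\theta)-\theta,\ \nu\theta\}. \tag{3}
$$

*Then the following hold as $t\to\infty$.*

(i) *$\sqrt{J/\eta_t}\,(\bar f_t-f_*)$ converges in law to $G$ in $L^1$. The convergence holds in $L^2$ if $\psi'_x\ge a_0$ on all of $\mathbb R$, as for least squares.*

(ii) *$\frac J{\eta_t}\big(\mathcal E(\bar f_t)-\mathcal E(f_*)\big)$ converges in law to $\frac12\int aG^2d\rho_X$, and*

$$
\mathbb E\big[\mathcal E(\bar f_t)-\mathcal E(f_*)\big]=\frac{\eta_t}{4J}\Big(\mathbb E[\xi^2K(x,x)]+o(1)\Big).
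$$

(iii) *If for some constant $\tau>0$*

$$
\mathbb E[\xi^2\mid x]=\tau\,a(x), \tag{4}
$$

*then $G$ has the law of $\sqrt{\tau/2}\,G_K$.*

With $\tau=1$, condition (4) is the information identity of a correctly specified likelihood, such as logistic regression. For well-specified least squares with constant noise variance, $\tau$ is that variance.

For one machine, (3) says that $0<\theta<\frac{2\beta}{2\beta+1}$. If $\nu=1$, we may take $\theta=\frac{\beta}{1+\beta}$ and $b$ close to $\theta$. In terms of the total sample size $N=Jt$, almost $N^{\beta/(2\beta+1)}$ machines then give a risk exponent arbitrarily close to the capacity independent exponent $\frac{2\beta}{2\beta+1}$ of [18].

For uniform convergence we use the interpolation inequality

$$
\|g\|_\infty\le A\|g\|_K^\alpha\|g\|_2^{1-\alpha}\qquad(g\in\mathcal H_K). \tag{5}
$$

Suppose that $X$ is the closure of a bounded Lipschitz domain in $\mathbb R^\ell$ and that $\rho_X$ dominates a positive multiple of Lebesgue measure. If $\mathcal H_K$ embeds in the Sobolev space of order $s>\ell/2$, the Gagliardo–Nirenberg inequality gives (5) with $\alpha=\ell/(2s)$. For the Gaussian kernel, $\alpha$ can then be taken arbitrarily small.

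**Theorem 2.2.** *Assume (A1)–(A3), $f_*\in\mathcal H_K$, and (5) with $0<\alpha<1$. Let $\mu>0$, $0<\theta<1$ and $J=O(t^b)$, where*

$$
0\le b<\min\{1-2\theta,\ \nu\theta\}-\alpha(1-\theta). \tag{6}
$$

*Then $G$ has a continuous version, and $\sqrt{J/\eta_t}\,(\bar f_t-f_*)$ converges in law to $G$ in $C(X)$.*

**Corollary 1.** *Let $0<p<1$.*

(a) *Assume the hypotheses of Theorem 2.1, condition (4), and $K(x,x)>0$ on $X$. Let $z_p$ be the $(1-p)$-quantile of $|N(0,1)|$. The probability that the interval*

$$
\bar f_t(x)\pm z_p\sqrt{\tau\eta_tK(x,x)/(2J)}
$$

*contains $f_*(x)$ converges to $1-p$ in $L^1$, as a function of $x$.*

(b) *Assume the hypotheses of Theorem 2.2 and condition (4). If $c_p$ is the $(1-p)$-quantile of $\|G_K\|_\infty$, then*

$$
\mathbb P\Big(\|\bar f_t-f_*\|_\infty\le c_p\sqrt{\tau\eta_t/(2J)}\Big)\to1-p .
$$

(c) *Assume the hypotheses of Theorem 2.2 with a fixed $J\ge2$, and let $\Gamma\ne0$. Let $O$ be an orthogonal $J\times J$ matrix with first row $J^{-1/2}(1,\dots,1)$. Then*

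$$
\mathbb P\Big(\|\bar f_t-f_*\|_\infty\le J^{-1/2}\max_{2\le i\le J}\Big\|\sum_kO_{ik}f_t^k\Big\|_\infty\Big)\to1-\frac1J .
$$

For well-specified logistic regression, the band in (b) involves no unknown quantity. Part (c) does not need (4), and twenty machines give an asymptotic 95% band. Parallel runs were used for finite dimensional confidence intervals in [20]. These statements concern a fixed $\rho$, and we do not claim that the bands are the narrowest possible.

When $\nu=1$, neither bound in (3) can be raised.

**Theorem 2.3.** *Let $J=\lfloor t^b\rfloor$ with $b\ge0$.*

(a) *Consider least squares with $y=f_*(x)+N(0,1)$, where the noise is independent of $x$. Let $\dim\mathcal H_K=\infty$, $\mu\ge\kappa^2$, $0<\theta<1$ and $0<\beta\le\frac12$. If $b>2\beta(1-\theta)-\theta$, then for some $f_*\in L_K^\beta(L^2)$ the sequence $\sqrt{J/\eta_t}\,\|\bar f_t-f_*\|_2$ is not bounded in probability.*

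(b) *Consider well-specified logistic regression on a one-point space, with $K=1$ and $f_*\neq0$. If $0<\theta<\frac12$ and $b>\theta$, then $\sqrt{J/\eta_t}\,|\bar f_t-f_*|\to\infty$ in probability.*

## 3. Proof of main result

Put $T_t=t\eta_t$, which is comparable to $\sum_{j\le t}\eta_j$. Except in the proof of Theorem 2.3(a), we assume (A1)–(A4) and $0<\theta<\frac12$. Constants $C$ do not depend on the time indices or on $J$.

We first record consequences of (A2). We have $\psi_x'\ge a_0/2$ on $|v|\le a_0/(2M)$. Also $\Psi_x$ is convex with minimum $0$ and an $M$-Lipschitz derivative. It follows that

$$
(1\wedge|v|)|v|\le C\Psi_x(v),\qquad \psi_x(v)^2\le2M\Psi_x(v)\le M^2v^2,\qquad \Psi_x(u+v)\le2\Psi_x(v)+Mu^2 . \tag{7}
$$

The function $\omega_x(u,v)=\psi_x(u+v)-\psi_x(v)-a(x)u$ equals $\int_0^u(\psi_x'(v+s)-\psi_x'(0))\,ds$. Hence

$$
|\omega_x(u,v)|\le M|u|\min\{1,\ (1\wedge|v|)+|u|\}. \tag{8}
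$$

Finally, for every $c>0$,

$$
\sum_{j\le t}j^{-c}\le(1+\log t)\max\{1,t^{1-c}\}. \tag{9}
$$

The first lemma passes from time averages to the last iterate.

**Lemma 3.1.** *Let $\gamma_1,\dots,\gamma_k>0$ satisfy $\gamma_i\le2\gamma_l$ for $i\le l$. Let $q_1,\dots,q_k,r\ge0$ and $0<\delta\le\frac1{4(1+\log k)}$. Suppose that for every $s\le k$*

$$
(1-\delta)\sum_{l=s}^k\gamma_lq_l\le\big((1+\delta)q_s+r\big)\sum_{l=s}^k\gamma_l .
$$

*Then*

$$
q_k\le3\Big(\frac{\sum_{l=1}^k\gamma_lq_l}{\sum_{l=1}^k\gamma_l}+\frac r{2\delta}\Big).
$$

**Proof.** Replacing every $q_l$ by $q_l+r/(2\delta)$, we may assume $r=0$. Put $W_s=\sum_{l\ge s}\gamma_l$ and $A_s=W_s^{-1}\sum_{l\ge s}\gamma_lq_l$. The hypothesis gives $q_s\ge(1-2\delta)A_s$. Hence for $s<k$

$$
W_{s+1}A_{s+1}=W_sA_s-\gamma_sq_s\le(W_{s+1}+2\delta\gamma_s)A_s .
$$

Since $\gamma_s/W_{s+1}\le2/(k-s)$, we get $q_k=A_k\le A_1\exp(4\delta(1+\log k))\le3A_1$. $\square$

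**Lemma 3.2.** *We have $\mathbb E\|f_t\|_K^2\le Ct$.*

**Proof.** For $f\in\mathcal H_K$, condition (A1) and convexity give

$$
\mathbb E[V'(y,f(x))f(x)]=\int\psi_x(f-f_*)f\,d\rho_X\ge\mathcal D(f-f_*)-\mathcal D(-f_*).
$$

By (A1) and (A3), $\mathbb E\,V'(y,f(x))^2\le C(1+\mathcal D(f-f_*))$. Expanding the square in (1) yields

$$
\mathbb E\|f_{t+1}\|_K^2\le\mathbb E\|f_t\|_K^2+C\eta_t-(2\eta_t-C\eta_t^2)\,\mathbb E\mathcal D(f_t-f_*).
$$

All terms are finite by induction and (7). The last coefficient is nonnegative except for finitely many $t$. $\square$

We now split the iterate into a linear part and a remainder. Fix $0<\epsilon<1$. For a large final time $n$, put

$$
m=\lceil n^\epsilon\rceil,\qquad\delta=\frac1{4(1+\log n)} .
$$

We take $n$ so large that $m\le n/2$, $\eta_m\le1$ and $\eta_mM\kappa^2\le\delta$. Write $\xi_t=V'(y_t,f_*(x_t))$ and $H_t=a(x_t)K_{x_t}\otimes K_{x_t}$. For $t\ge m$ define

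$$
u_m=0,\qquad u_{t+1}=(I-\eta_tH_t)u_t-\eta_t\xi_tK_{x_t},\qquad h_t=f_t-u_t,\qquad d_t=h_t-f_* . \tag{10}
$$

Then $f_t-f_*=u_t+d_t$ and $\mathbb Eu_t=0$. This decomposition depends on $n$ through $m$.

**Lemma 3.3.** *For every integer $p\ge1$, every $m\le t\le n$ and every $g\in\mathcal H_K$,*

$$
\mathbb E\langle u_t,g\rangle_K^{2p}\le C_p\|g\|_K^{2p}\min\Big\{\eta_m^p,\ \eta_t^p+\frac1{T_t}\sum_{j\le t}\eta_j^{p+1}\Big\}.
$$

*In particular,*

$$
\mathbb E\langle u_t,g\rangle_K^2\le C\eta_t\|g\|_K^2,\qquad \mathbb E\|u_t\|_2^2\le C\eta_t,\qquad\mathbb E\|u_t\|_4^4\le C(\eta_t^2+T_t^{-1})\log n. \tag{11}
$$

**Proof.** We may assume $t>m$ and $\|g\|_K=1$. Run the homogeneous recursion backwards, by setting $g_{t-1}=g$ and $g_{j-1}=(I-\eta_jH_j)g_j$ for $m\le j<t$. Then $g_j$ depends only on $x_{j+1},\dots,x_{t-1}$, and

$$
\langle u_t,g\rangle_K=-\sum_{j=m}^{t-1}\eta_j\xi_jg_j(x_j).
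$$

Put $w_j=\eta_jg_j(x_j)^2$. We have

$$
\|g_j\|_K^2-\|g_{j-1}\|_K^2=a(x_j)\big(2-\eta_ja(x_j)K(x_j,x_j)\big)w_j\ge a_0w_j .
$$

Thus $\sum_jw_j\le1/a_0$ almost surely.

By (A1), the terms $\eta_j\xi_jg_j(x_j)$ are martingale differences as $j$ decreases. Burkholder's inequality, Jensen's inequality with the weights $w_j$, and the moment bound in (A1) give

$$
\mathbb E\langle u_t,g\rangle_K^{2p}\le C_p\,\mathbb E\Big(\sum_j\eta_j\xi_j^2w_j\Big)^p\le C_p\sum_j\eta_j^p\,\mathbb Ew_j . \tag{12}
$$

This is at most $C_p\eta_m^p$. Moreover, the indices $j>t/2$ contribute at most $C_p\eta_t^p$.

Now fix $m\le j\le t/2$ and put $q_i=\frac12\mathbb E\int ag_i^2\,d\rho_X$. For $j\le i\le s<t$, the point $x_i$ is independent of $(g_i,g_s)$. Since $g_i(g_i-g_s)\ge\frac12(g_i^2-g_s^2)$,

$$
\mathbb E\|g_{i-1}-g_s\|_K^2\le\mathbb E\|g_i-g_s\|_K^2-2\eta_i(q_i-q_s)+2\eta_i^2M\kappa^2q_i .
$$

Summing over $i=j,\dots,s$ gives

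$$
(1-\delta)\sum_{i=j}^s\eta_iq_i\le q_s\sum_{i=j}^s\eta_i .
$$

So Lemma 3.1 applies, with $r=0$, to the indices taken in the order $t-1,t-2,\dots,j$. We have $\sum_i\eta_iq_i\le\frac M2\sum_i\mathbb Ew_i\le C$ and $\sum_{i=j}^{t-1}\eta_i\ge T_t/2$. Therefore $q_j\le C/T_t$, and $\mathbb Ew_j\le C\eta_j/T_t$. Inserting this in (12) proves the first claim.

For (11), take $p=1$ and use $\sum_{j\le t}\eta_j^2\le C\eta_tT_t$, which holds because $\theta<\frac12$. Then take $p=2$ and use (9). The bounds on the norms follow by choosing $g=K_x$ and integrating over $x$. $\square$

Let $\bar u_n$ and $\bar d_n$ be the averages of $u_n$ and $d_n$ over the machines. Put $U_n=\sqrt{J/\eta_n}\,\bar u_n$.

**Proposition 1.** *Let $J=J_n\ge1$ be arbitrary, and let $P$ be a Hilbert–Schmidt operator from $\mathcal H_K$ to a separable Hilbert space. Then $PU_n$ converges in law to $N(0,P\Sigma P^*)$, and $\mathbb E\|PU_n\|^2\to\operatorname{tr}(P\Sigma P^*)$.*

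**Proof.** Put $\pi_j(\lambda)=\prod_{l=j+1}^{n-1}(1-\eta_l\lambda)$. For fixed $\lambda>0$, $\lambda'\ge0$ and $p>0$ we claim that

$$
\sum_{j=m}^{n-1}\eta_j^{p+1}\pi_j(\lambda)\pi_j(\lambda')=(1+o(1))\frac{\eta_n^p}{\lambda+\lambda'} . \tag{13}
$$

To see this, fix $0<c<1$. The terms with $j<cn$ decay faster than any power of $n$. For the other terms, $1\le\eta_j/\eta_n\le c^{-\theta}$, and the quantities

$$
\eta_j(\lambda+\lambda'-\eta_j\lambda\lambda')\pi_j(\lambda)\pi_j(\lambda')=\pi_j(\lambda)\pi_j(\lambda')-\pi_{j-1}(\lambda)\pi_{j-1}(\lambda')
$$

telescope to $1-o(1)$. Letting $c\uparrow1$ proves (13).

Let $(e_i)$ be an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i>0$. By (2), $\langle\Sigma e_i,e_l\rangle_K=\langle\Gamma e_i,e_l\rangle_K/(\lambda_i+\lambda_l)$. By (10),

$$
\langle u_{t+1},e_i\rangle_K=(1-\eta_t\lambda_i)\langle u_t,e_i\rangle_K-\eta_t\xi_te_i(x_t)-\eta_t\chi_{t,i},
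$$

where $\chi_{t,i}=\langle(H_t-H)u_t,e_i\rangle_K$. These are martingale differences, and $\mathbb E\chi_{t,i}^2\le C\eta_t$ by (11). Hence for a finite combination $g=\sum_ic_ie_i$,

$$
\langle u_n,g\rangle_K=-\sum_{j=m}^{n-1}\eta_j\xi_j\sum_ic_i\pi_j(\lambda_i)e_i(x_j)+R_n ,
$$

with $\mathbb ER_n=0$ and, by (13), $\mathbb ER_n^2=O(\eta_n^2)$.

The terms of the sum over $j$ are independent and centered. By (13), their variances add up to $\eta_n(\langle\Sigma g,g\rangle_K+o(1))$, and their fourth moments add up to $O(\eta_n^3)$. Add $J$ independent copies and divide by $\sqrt{J\eta_n}$. The remainders then have total variance $O(\eta_n)$, and the fourth moments add up to $O(\eta_n/J)$. By Lyapunov's theorem, $\langle U_n,g\rangle_K$ converges in law to $N(0,\langle\Sigma g,g\rangle_K)$. Its variance converges too.

By (11), $\mathbb E\langle U_n,g\rangle_K^2\le C\|g\|_K^2$ for all $g$. So both statements extend by density to every $g\in\mathcal H_K$, and the finite dimensional projections of $PU_n$ converge. If $(v_i)$ is an orthonormal basis of the target space, then

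$$
\sup_n\sum_{i>k}\mathbb E\langle PU_n,v_i\rangle^2\le C\sum_{i>k}\|P^*v_i\|_K^2\to0\qquad(k\to\infty).
$$

Both conclusions follow. $\square$

The next proposition controls the nonlinear remainder at the last iterate.

**Proposition 2.** *Put $B_n=n^\epsilon\big(T_n^{-2\beta}+\eta_n^{1+\nu}\big)$. Then $\mathbb E\mathcal D(d_n)\le CB_n$. If $\beta=\frac12$, then also $\mathbb E\|d_n\|_K^2\le CT_nB_n$.*

**Proof.** Write $q_t=\mathbb E\mathcal D(d_t)$. Let $g_0=\sum_{\sigma_i\ge1/T_n}\langle f_*,\varphi_i\rangle_{L^2}\varphi_i$. By (A4),

$$
\|g_0-f_*\|_2^2\le CT_n^{-2\beta},\qquad\|g_0\|_K^2\le CT_n^{1-2\beta}. \tag{14}
$$

Fix $m\le t\le n$. Let $g$ be either $g_0$ or one of $h_m,\dots,h_t$, and put $d'=g-f_*$. We claim that for large $n$

$$
\mathbb E\|h_{t+1}-g\|_K^2\le\mathbb E\|h_t-g\|_K^2-2\eta_t\big[(1-\delta)q_t-(1+\delta)\mathbb E\mathcal D(d')-r_t\big], \tag{15}
$$

where $r_t=C(\eta_t^{1+\nu}+T_t^{-1})\log^2n$.

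By (1) and (10), $h_{t+1}=h_t-\eta_t\zeta_tK_{x_t}$, where

$$
\zeta_t=V'(y_t,f_t(x_t))-\xi_t-a(x_t)u_t(x_t).
$$

Given the past and $x_t=x$, the mean of $\zeta_t$ is $\psi_x(d_t)+\omega_x(u_t,d_t)$, with all functions evaluated at $x$. Convexity gives $\psi_x(d_t)(d_t-d')\ge\Psi_x(d_t)-\Psi_x(d')$. Thus

$$
\begin{aligned}
\mathbb E\|h_{t+1}-g\|_K^2\le{}&\mathbb E\|h_t-g\|_K^2-2\eta_t\big(q_t-\mathbb E\mathcal D(d')\big)\\
&+2\eta_t\,\mathbb E\int|\omega_x(u_t,d_t)|\,(|d_t|+|d'|)\,d\rho_X+\eta_t^2\kappa^2\,\mathbb E\zeta_t^2 .
\end{aligned} \tag{16}
$$

For the last term we use (A3), the inequality $s^\nu\le\eta_t^\nu+\eta_t^{\nu-1}s$ for $s\ge0$, and then (7) and (11). For large $n$ this gives

$$
\eta_t\kappa^2\,\mathbb E\zeta_t^2\le C\eta_t^{1+\nu}+C\eta_t^\nu q_t\le C\eta_t^{1+\nu}+\delta q_t . \tag{17}
$$

For the integral in (16), let $v$ stand for $d_t(x)$ or $d'(x)$, and let $0<\gamma\le1$. First suppose $|u_t(x)|\le\gamma$. Then

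$$
(1\wedge|d_t|)|v|\le(1\wedge|d_t|)|d_t|+(1\wedge|v|)|v|,\qquad u_t^2|v|\le\gamma(1\wedge|v|)|v|+u_t^4/\gamma .
$$

The second inequality is checked separately for $|v|\le1$ and $|v|>1$. By (7) and (8),

$$
|\omega_x(u_t,d_t)||v|\le C\gamma\big(\Psi_x(d_t)+\Psi_x(v)\big)+Mu_t^4/\gamma .
$$

We choose $\gamma$ to be a sufficiently small constant multiple of $\delta$.

Where $|u_t(x)|>\gamma$, inequality (8) gives $|\omega_x(u_t,d_t)||v|\le M\gamma^{1-p}|u_t|^p|v|$ for every $p\ge1$. By Lemma 3.2, (11) and (14), both $\mathbb E\|d_t\|_2^2$ and $\mathbb E\|d'\|_2^2$ are at most $Cn$. By the Cauchy–Schwarz inequality and Lemma 3.3, this region contributes at most $C_p\gamma^{1-p}\eta_m^{p/2}\sqrt n$. For a fixed integer $p\ge4/(\epsilon\theta)$ and large $n$, this is at most $1/n$.

Altogether,

$$
\mathbb E\int|\omega_x(u_t,d_t)|(|d_t|+|d'|)\,d\rho_X\le\frac\delta2\big(q_t+\mathbb E\mathcal D(d')\big)+\frac C\delta\,\mathbb E\|u_t\|_4^4+\frac1n .
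$$

Together with (11), (16) and (17), this proves (15).

By (9), $\sum_{t=m}^n\eta_tr_t\le C(1+T_n\eta_n^{1+\nu})\log^3n$. Sum (15) with $g=g_0$, starting from $h_m=f_m$, once up to $n-1$ and once up to $n$. With Lemma 3.2, (7) and (14) we obtain

$$
\mathbb E\|h_n-g_0\|_K^2+\sum_{t=m}^n\eta_tq_t\le C\Big(m+T_n^{1-2\beta}+(1+T_n\eta_n^{1+\nu})\log^3n\Big)\le CT_nB_n . \tag{18}
$$

If $\beta=\frac12$, then $\|g_0-f_*\|_K\le\|f_*\|_K$, and the second assertion follows.

Next sum (15) over $t=s,\dots,n$ with $g=h_s$, for each $\lceil n/2\rceil\le s\le n$. This is the hypothesis of Lemma 3.1 on the window $\lceil n/2\rceil,\dots,n$, with $r=r_{\lceil n/2\rceil}$. The step sizes in the window add up to at least $T_n/2$. By (18), we conclude that $q_n\le CB_n+Cr_{\lceil n/2\rceil}\log n\le CB_n$. $\square$

**Proof of Theorem 2.1.** Condition (3) implies $\theta<\frac12$. Put $s_n=\eta_n/J$. By (3) we can choose $\epsilon$ so small that $B_n=o(s_n)$. Proposition 2 and the convexity of $\mathcal D$ give

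$$
\mathbb E\mathcal D(\bar d_n)=o(s_n). \tag{19}
$$

(i) By (7), $|v|\le C\big(\Psi_x(v)^{1/2}+\Psi_x(v)\big)$. So (19) gives $\mathbb E\|\bar d_n\|_1=o(\sqrt{s_n})$. If $\psi_x'\ge a_0$ everywhere, it also gives $\mathbb E\|\bar d_n\|_2^2=o(s_n)$. The inclusion of $\mathcal H_K$ in $L^2$ is Hilbert–Schmidt, so $U_n$ converges in law to $G$ in $L^2$ by Proposition 1. The claim follows from

$$
s_n^{-1/2}(\bar f_n-f_*)=U_n+s_n^{-1/2}\bar d_n .
$$

(ii) Integrating (8) in $u$ and using (7), we get

$$
\Big|\Psi_x(u+v)-\tfrac12a(x)u^2\Big|\le\Psi_x(v)+C\Psi_x(v)^{1/2}(|u|+u^2)+M|u|^3 . \tag{20}
$$

By (11) and the independence of the machines, $\mathbb E\|\bar u_n\|_2^2\le Cs_n$ and

$$
\mathbb E\|\bar u_n\|_4^4\le Cs_n^2+J^{-3}\,\mathbb E\|u_n\|_4^4=o(s_n).
$$

Apply (20) with $u=\bar u_n(x)$ and $v=\bar d_n(x)$. The Cauchy–Schwarz inequality and (19) give

$$
\mathbb E\Big|s_n^{-1}\mathcal D(\bar f_n-f_*)-\tfrac12\int aU_n^2\,d\rho_X\Big|\to0 .
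$$

Now use Proposition 1 with $Pg=\sqrt a\,g\in L^2$. Since $P^*P=H$,

$$
\operatorname{tr}(P\Sigma P^*)=\sum_i\lambda_i\langle\Sigma e_i,e_i\rangle_K=\tfrac12\operatorname{tr}\Gamma=\tfrac12\mathbb E[\xi^2K(x,x)].
$$

(iii) Condition (4) gives $\Gamma=\tau H$. Then (2) gives $\Sigma=\frac\tau2I$, so the covariance function of $G$ is $\frac\tau2K$. $\square$

**Proof of Theorem 2.2.** By (6), $\alpha(1-\theta)$ is less than both $1-2\theta$ and $\theta$. Hence $\theta<\frac12$, and adding the two inequalities shows $\alpha<\frac12$.

Apply (5) to $g=\sum_{\lambda/2<\sigma_i\le\lambda}\varphi_i(x)\varphi_i$, which satisfies $g(x)=\|g\|_2^2$ and $\|g\|_K^2\le(2/\lambda)\|g\|_2^2$. This gives

$$
\sum_{\lambda/2<\sigma_i\le\lambda}\varphi_i(x)^2\le A^2(2/\lambda)^\alpha .
$$

Multiplying by $\lambda^{1/2}$ and summing over $\lambda=2^{-k}\kappa^2$, $k\ge0$, we find $\sup_x\sum_i\sigma_i^{1/2}\varphi_i(x)^2<\infty$. Hence the Hilbert space

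$$
\mathcal F=\Big\{\sum_ic_i\varphi_i:\ \sum_i\sigma_i^{-1/2}c_i^2<\infty\Big\}
$$

embeds continuously in $C(X)$. Integrating the same bound gives $\sum_i\sigma_i^{1/2}<\infty$, so the inclusion of $\mathcal H_K$ in $\mathcal F$ is Hilbert–Schmidt. By Proposition 1, $U_n$ converges in law in $\mathcal F$, and therefore in $C(X)$. The limit is a continuous version of $G$.

It remains to bound $S=\|\bar d_n\|_\infty$. By (7), $\|\bar d_n\|_2^2\le C(1\vee S)\mathcal D(\bar d_n)$. With (5) this gives

$$
1\wedge S^2\le\frac{S^2}{(1\vee S)^{1-\alpha}}\le C\|\bar d_n\|_K^{2\alpha}\,\mathcal D(\bar d_n)^{1-\alpha}.
$$

Hölder's inequality, convexity and Proposition 2 with $\beta=\frac12$ yield $\mathbb E(1\wedge S^2)\le CT_n^\alpha B_n$. By (6), this is $o(\eta_n/J)$ when $\epsilon$ is small. Thus $\sqrt{J/\eta_n}\,S\to0$ in probability. $\square$

**Proof of Corollary 1.** (a) Proposition 1 with $Pg=g(x)$ shows that $U_n(x)$ converges in law to $N(0,\tau K(x,x)/2)$ for every $x$. We also know that $s_n^{-1/2}\mathbb E|\bar d_n(x)|\to0$ in $L^1$. Every subsequence has a further subsequence along which this holds almost everywhere. Along it, the coverage probability tends to $1-p$ almost everywhere. Dominated convergence finishes the proof.

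(b) The norm of a nonzero centered Gaussian element of a separable Banach space has no atoms [2, Section 4.4]. So the claim follows from Theorem 2.2 and Theorem 2.1(iii).

(c) By Theorem 2.2, the functions $\eta_t^{-1/2}(f_t^k-f_*)$ converge jointly in law to $J$ independent copies of $G$. Applying $O$ preserves this limit law. The first row of $O$ produces $\sqrt{J/\eta_t}\,(\bar f_t-f_*)$. In the other rows $f_*$ cancels, because their entries sum to zero. Since $\Gamma\ne0$, we have $G\ne0$, so the $J$ limiting norms are independent with a common atomless law. The first is the largest with probability $1/J$. $\square$

**Proof of Theorem 2.3.** (a) Let $S_tf$ be the distributed output for the noiseless labels $y=f(x)$. It is linear in $f\in L^2$. Since $\eta_j\kappa^2\le1$, expanding (1) as in [3, Lemma 3.1] gives $\|f_{j+1}\|_K^2\le\|f_j\|_K^2+\eta_jy_j^2$. Therefore

$$
\mathbb E\|S_tf\|_K^2\le\|f\|_2^2\sum_{j<t}\eta_j . \tag{21}
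$$

Suppose the normalized error is bounded in probability for every $f_*\in L_K^\beta(L^2)$. Subtract the error for $f_*=0$, with the same inputs and the same noise. Then for each $g\in L^2$ the sequence

$$
Q_tg=\sqrt{J/\eta_t}\,(S_t-I)L_K^\beta g
$$

is bounded in probability in $L^2$. By (21), each $Q_t$ is a continuous linear map into the space of $L^2$-valued random variables with convergence in probability. By the Banach–Steinhaus theorem for maps into topological vector spaces, the family $\{Q_tg:t\ge1,\ \|g\|_2\le1\}$ is bounded in probability.

Since $\dim\mathcal H_K=\infty$, the positive eigenvalues $\sigma_i$ tend to $0$. Let $t=t_i$ be the largest integer with $\sigma_i\sum_{j<t}\eta_j\le\frac18$. Then $t_i\to\infty$, and $\sigma_i$ is comparable to $1/T_{t_i}$. By (21),

$$
\mathbb E\langle S_t\varphi_i,\varphi_i\rangle_{L^2}^2\le\sigma_i\,\mathbb E\|S_t\varphi_i\|_K^2\le\tfrac18 .
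$$

So with probability at least $\frac12$,

$$
\|Q_t\varphi_i\|_2\ge\tfrac12\sigma_i^\beta\sqrt{J/\eta_t}\ge C^{-1}t^{(b+\theta-2\beta(1-\theta))/2}.
$$

The right side tends to infinity, which is a contradiction.

(b) The obstruction is the bias of order $\eta_t$, known for constant step sizes from [5]. Here (A1)–(A4) and (4) hold with $\beta=\frac12$ and $\nu=\tau=1$. For small $\epsilon$, Proposition 2 gives $\mathbb E\Psi(d_n)=o(\eta_n)$.

Write $\psi(v)=av+\varrho(v)$. Then $|\varrho'(v)|\le M(1\wedge|v|)$ and $|\varrho(v)-cv^2|\le C|v|^3$. The number $2c$ is the second derivative of the logistic function at $f_*$, so $c\ne0$. By (7),

$$
|\varrho(u+v)-cu^2|\le C\big(\Psi(v)+|u|\Psi(v)^{1/2}+|u|^3\big).
$$

Proposition 1 gives $\mathbb Eu_n^2=(\frac12+o(1))\eta_n$, and (11) gives $\mathbb E|u_n|^3=o(\eta_n)$. Hence $\mathbb E\varrho(f_n-f_*)=(\frac c2+o(1))\eta_n$.

Taking expectations in (1), we have

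$$
\mathbb E(f_{t+1}-f_*)=(1-a\eta_t)\,\mathbb E(f_t-f_*)-\eta_t\,\mathbb E\varrho(f_t-f_*).
$$

Iterate this from $m$ to $n$. The initial term is negligible by Lemma 3.2, and (13) with $\lambda=a$ and $\lambda'=0$ gives

$$
\mathbb Ed_n=\mathbb E(f_n-f_*)=\Big(-\frac c{2a}+o(1)\Big)\eta_n .
$$

By (7), $d_n1_{\{|d_n|>1\}}$ has absolute mean $o(\eta_n)$, and $d_n1_{\{|d_n|\le1\}}$ has second moment $o(\eta_n)$. Averaging over the machines, we obtain

$$
\bar f_n-f_*=-\frac c{2a}\eta_n+o_{\mathbb P}(\eta_n)+O_{\mathbb P}\big(\sqrt{\eta_n/J}\big).
$$

Since $J\eta_n\to\infty$, the first term dominates, and the claim follows. $\square$
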